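# The Price of Not Knowing Red's Budget in Contested Logistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments on Contested Logistics games suggest that a planner loses little by overestimating the adversary's budget. We show how far this observation extends. Suppose the planner knows only that the budget is at most $B$, and measure the factor that its best randomized plan loses against the game value at the true budget. Consider games with integer data, horizon $T\ge32$, $q$ package types and $k\le 2^{qT^2}$ connectors, in which prices, package sizes, capacities and demands are at most $\kappa$. We prove that the worst-case factor is
$$\Theta\big(\min\{B,\ \log(\kappa q)+r\log(1+B/r)\}\big),\qquad r=T\min\{k,qT\}.$$
The upper bound holds on maps of any size. The main lower bound uses two modes of transport and payoffs that require no large numbers. We also construct one-truck games, with long horizons, in which every equilibrium for one budget in $\{1,\dots,B\}$ guarantees an arbitrarily small fraction of the value at each of the others.

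**Keywords:** Logistics · Game theory · Price of robustness.

## 1 Introduction

A supply operation must often be planned before the strength of its opponent is known. Contested Logistics (CL) games, introduced by Černý et al. [6], model such an operation as a zero-sum game. *Blue* routes connectors, such as trucks and trains, which carry packages between warehouses. *Red* simultaneously interdicts edges of the map within a budget. The equilibrium depends on this budget, so Blue has to estimate it.

One of the main empirical findings of [6] concerns errors in the estimate. On two real-world maps, an estimate that was too low was very costly, while one that was too high cost at most about a quarter of the value. The authors call the latter loss the *price of robustness*.

We ask whether this finding can be turned into a guarantee. We let Blue use any mixed strategy, whether or not it is an equilibrium, and compare its guarantee at each budget $b\le B$ with the value of the game at $b$. Guessing the budget uniformly at random loses a factor of at most $B+1$. The question is when Blue can do better. Our contributions are the following.

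- We show that overestimation can forfeit almost the entire value. This happens for every equilibrium, in games with one truck, one package, one customer and a long horizon (Proposition 3).
- For games with integer data, we prove an upper bound that is independent of the map (Proposition 2). It is governed by $r=T\min\{k,qT\}$, which bounds the number of edges on which a single delivery depends.
- We prove a matching lower bound for $T\ge32$ and $k\le2^{qT^2}$ (Theorem 1). When $B\le r$, no method improves on uniform guessing by more than a constant factor in the worst case. When the other parameters are fixed and $B$ grows, the worst-case price is $\Theta(\log B)$.

The main construction must make many strategies pairwise incompatible while all prices and quantities equal one. It forces Red to spend nearly all of its budget in a prescribed manner, and it limits the damage of each additional interdiction to a constant factor.

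## 2 Related Work

**Logistics and Interdiction Models.** Besides its experiments, [6] proves that equilibria and best responses are NP-hard to compute. The follow-up on contested route planning [7] also evaluates misspecified budgets experimentally. We know of no earlier worst-case bounds on this loss in CL games. The recourse model comes from randomized network interdiction [3]. The term *price of robustness* was used in [4] for a related trade-off in linear optimization.

**Optimization with an Unknown Parameter.** Randomized solutions that compete with every value of an unknown cardinality bound have been studied for matchings [12] and knapsacks [10]. Our Proposition 1 is the hedging argument of online search and one-way trading [8]. Lemma 1 and Proposition 4 adapt the familiar lower bound by geometrically spaced payoffs. In Proposition 5, the spacing has to come from the interaction between the players.

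**Fault-Tolerant Paths.** Our upper bound uses Bollobás's inequality [5] in the manner of representative families [13]. Lower bounds for replacement path coverings [2,9] show that many short paths may be needed to cope with a given number of failures. They concern a single failure bound, whereas we need a conflict between different bounds. The audit routes in Section 5.3 borrow the idea of encoding vertex cover by time-saving shortcuts from the hardness proofs for length-bounded cuts [1].

## 3 Contested Logistics with an Unknown Budget

We recall the model of [6]. The game is played on a directed graph over $T$ time steps. Some nodes are *warehouses*, which hold initial supplies and can store packages. Packages are divisible, and each type has a unit weight and a unit volume. Logarithms written $\log$ are binary.

### 3.1 Strategy Spaces

Each connector has a starting warehouse, a set of usable edges with positive integer travel times, and weight and volume capacities. A *logistics plan* $\lambda$ gives each connector a route, that is, a walk ending by time $T$.

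Each edge has a positive integer interdiction cost. An *attack* $\iota$ is a set of edges, and its total cost must lie within Red's budget. A connector is destroyed, with its load, when it first tries to cross an edge of $\iota$.

In our constructions an edge is either *vulnerable*, with cost 1, or *safe*, with cost $B+1$. Unless stated otherwise, edges are safe and take one step. Every node has a safe loop, so connectors can wait, and routes may equally be required to last exactly $T$ steps.

### 3.2 Utilities

After seeing $\iota$, Blue chooses the loads but cannot change the routes. Loading and unloading take place at warehouses. A *customer* is a warehouse $w$ with a positive demand $D(w,p)$ for some type $p$. It has a price $P(w)$ and a cap $U(w)$. The utility $u(\lambda,\iota)$ is the maximum, over feasible loadings, of
$$\sum_{w\text{ customer}}P(w)\min\Big\{U(w),\ \min_{p:\,D(w,p)>0}\frac{s(w,p)}{D(w,p)}\Big\},$$
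where $s(w,p)$ is the final stock, including arrivals at time $T$. Here we follow the best-response programs of [6]. Its display (L) has a maximum in place of the outer minimum.

Let $\mathcal G(T,k,q,\kappa)$ be the class of games with horizon $T$, at most $k$ connectors, at most $q$ package types and nonnegative integer data, subject to two conditions. Prices, unit weights and volumes, capacities and nonzero demands lie in $\{1,\dots,\kappa\}$. Caps are at least 1. There is no upper bound on supplies, caps, costs or the size of the graph.

### 3.3 Price of Robustness

For a mixed strategy $x$ of Blue and an integer budget $b$, define
$$g(x,b)=\min_{\iota:\ \mathrm{cost}(\iota)\le b}\mathbb E_{\lambda\sim x}\,u(\lambda,\iota),\qquad v_b=\max_x g(x,b).$$
Both are nonincreasing in $b$, and $v_b$ is the value of the game at budget $b$. The *price of robustness* of the game is
$$\rho_B=\min_x\ \max_{0\le b\le B,\ v_b>0}\ \frac{v_b}{g(x,b)},$$
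with $\rho_B=1$ if $v_0=0$. Write $\rho^*_B(T,k,q,\kappa)$ for its supremum over $\mathcal G(T,k,q,\kappa)$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all integers $T\ge32$ and $B,k,q,\kappa\ge1$, and with $r=T\min\{k,qT\}$,*
$$c\min\Big\{B,\ \log(\kappa q)+r\log\Big(1+\frac Br\Big)\Big\}\ \le\ \rho^*_B(T,k,q,\kappa)\ \le\ C\min\Big\{B,\ \log(\kappa qk)+r\log\Big(1+\frac Br\Big)\Big\}.$$
*If $k\le2^{qT^2}$, the two bounds agree up to an absolute constant factor.*

## 4 Hedging over Budgets

**Proposition 1.** *Suppose $v_0>0$, and let $B'\le B$ be the largest budget with $v_{B'}>0$. Then $\rho_B\le\min\{B+1,\ 1+\ln(v_0/v_{B'})\}$.*

*Proof.* Put $\omega_a=1-v_{a+1}/v_a$ for $a<B'$, put $\omega_{B'}=1$, and let $Z=\sum_a\omega_a$. Blue plays an optimal strategy for budget $a$ with probability $\omega_a/Z$. That strategy guarantees at least $v_a$ at every budget $b\le a$. The mixture therefore guarantees at least $\sum_{a\ge b}\omega_av_a/Z=v_b/Z$ at every $b\le B'$. Finally, $\omega_a\le1$ for all $a$, and $\omega_a\le\ln(v_a/v_{a+1})$ for $a<B'$. ∎

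In the two scenarios of [6], $v_0/v_B$ is about $3.4$ and $1.8$, so $\rho_B$ is necessarily small there. A large price requires the value to fall by an exponential factor while staying positive. We next bound how far it can fall.

**Proposition 2.** *Every game in $\mathcal G(T,k,q,\kappa)$ satisfies*
$$\rho_B\le1+\ln\Big(1+kTq\kappa^4\binom{r+B}{r}\Big),\qquad r=T\min\{k,qT\}.$$

*Proof.* Assume $v_0>0$. Let $\bar u$ be the payoff from leaving all packages in place, so $v_{B'}\ge\bar u$. A plan contains at most $kT$ edge traversals. Each carries at most $\kappa$ units, and each unit received by a customer adds at most $\kappa$ to the payoff. Hence $v_0\le\bar u+kT\kappa^2$. By Proposition 1, it suffices to prove
$$v_{B'}\ge\Big(q\kappa^2\binom{r+B}{r}\Big)^{-1}.\tag{1}$$

Fix an attack $\iota$ of cost at most $B'$. Since $v_{B'}>0$, some plan $\lambda$ has $u(\lambda,\iota)>0$. Under an optimal loading, some customer ends with a positive stock of every type it demands. Flow decomposition gives, for each such type, an itinerary to that customer from a warehouse with positive supply. An itinerary has at most $T$ traversals, so together the itineraries involve at most $\min\{k,qT\}$ connectors.

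Let the *footprint* $A$ consist of all edges these connectors cross, up to and including their last traversals in the itineraries. Then $|A|\le r$ and $A\cap\iota=\emptyset$. Against any attack disjoint from $A$, the plan $\lambda$ can send $1/(q\kappa)$ units along each itinerary. Indeed, the supplies are at least 1, and each traversal carries weight and volume at most 1. This loading earns at least $1/(q\kappa^2)$.

Choose an inclusion-minimal family of footprints $A_1,\dots,A_M$ such that every attack of cost at most $B'$ is disjoint from one of them. By minimality, there are such attacks $\iota_1,\dots,\iota_M$ with $A_i\cap\iota_j=\emptyset$ if and only if $i=j$. Bollobás's inequality [5] states that any system of set pairs with this property, and with $|A_i|\le r$ and $|\iota_i|\le B$, has $M\le\binom{r+B}{r}$. Mixing the $M$ associated plans uniformly proves (1). ∎

## 5 Lower Bounds

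### 5.1 Overestimation with a Single Truck

Suppose one truck carries one package from its start to one customer, and all interdiction costs are 1. If the deadline does not bind, Menger's theorem [11] shows that a uniform choice from a maximum family of edge-disjoint paths is optimal at every budget. A deadline can instead make the budgets almost completely incompatible.

**Proposition 3.** *For every $B\ge2$ and $\varepsilon>0$, there is a game with one connector, one unit of one package type and one customer, in which $v_B>0$ and every mixed strategy $x$ satisfies*
$$\sum_{b=1}^B\frac{g(x,b)}{v_b}\le1+\varepsilon.$$
*Thus $\rho_B\ge B/(1+\varepsilon)$. For distinct $a,b\in\{1,\dots,B\}$, every equilibrium strategy for budget $a$ guarantees at most $\varepsilon v_b$ at budget $b$.*

*Proof.* Take $N\ge B$, and let $n_1=N$ and $n_{j+1}=n_j^{B+1}$. Asymptotic notation refers to $N\to\infty$. The truck and the package start at one end of a directed path of $2n_B$ vulnerable edges. The customer is at the other end, and delivery pays 1.

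For each *level* $j=1,\dots,B$, divide the path into $n_j$ equal intervals. These partitions are nested. Give each level-$j$ interval a safe bypass edge that takes $B!/j$ steps longer than the interval. Set $T=2n_B+B!$.

A route that arrives on time bypasses disjoint intervals whose reciprocal levels sum to at most 1. In particular, it bypasses at most $B$ intervals. Say it has *type $b$* if it bypasses exactly $b$ intervals, all of level $b$. Choosing these intervals uniformly gives
$$v_b\ge1\Big/\binom{n_b}{b}\ge b!/n_b^b.$$

At budget $b$, let Red choose $b$ distinct level-1 intervals uniformly and interdict a uniform edge in each. A route of type $b$ survives with probability at most
$$(N/n_b)^b\Big/\binom Nb=(1+o(1))\,b!/n_b^b.$$

Any successful route must bypass the $b$ interdicted edges with $b$ distinct intervals. If none of these has level above $b$, the deadline forces the route to have type $b$. So a route not of type $b$ succeeds only if one of its bypassed intervals of level above $b$ contains an interdicted edge. This is impossible for $b=B$. For $b<B$ it has probability at most $Bb/n_{b+1}=o(n_b^{-b})$.

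Consequently $g(x,b)/v_b\le(1+o(1))\Pr_x[\text{type }b]+o(1)$, uniformly in $x$. Sum over $b$ and take $N$ large. ∎

This example has a very long horizon. We now turn to lower bounds for prescribed parameters.

### 5.2 Separating Budgets by Payoffs

**Lemma 1.** *Suppose a game has budgets $b_0,\dots,b_L\le B$, numbers $\pi,\gamma>0$, and a labeling of Blue's plans by $\{0,\dots,L\}$, such that for every $t\in\{0,\dots,L\}$:*

1. *Red has a mixed strategy within budget $b_t$ against which every plan with label $j$ earns 0 if $j<t$, and at most $\pi8^{-j}$ in expectation if $j\ge t$;*
2. *$v_{b_t}\ge\gamma\pi8^{-t}$.*

*Then $\rho_B\ge7\gamma(L+1)/8$.*

*Proof.* If $x$ plays label $j$ with probability $x_j$, then
$$\sum_{t=0}^L\frac{g(x,b_t)}{v_{b_t}}\le\frac1\gamma\sum_jx_j\sum_{t\le j}8^{t-j}\le\frac8{7\gamma}.$$
Some term on the left is at most $8/(7\gamma(L+1))$. ∎

**Proposition 4.** $\rho^*_B(T,k,q,\kappa)=\Omega(\min\{B,\log(\kappa q)\})$.

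*Proof.* Let $L=\min\{B,\lfloor\log_8\max\{\kappa,q\}\rfloor\}$. One truck of capacity 1 starts at a warehouse holding one unit of each type. All weights, volumes and caps are 1. For $j=0,\dots,L$, a vulnerable edge leads to customer $j$, and there is no way back.

If $\kappa\ge q$, customer $j$ demands one unit of type 1 at price $8^{L-j}$, and we set $\pi=8^L$. Otherwise it demands one unit of each of $8^j$ types at price 1, and we set $\pi=1$. In both cases, reaching customer $j$ earns $\pi8^{-j}$.

Label plans by their destination, arbitrarily if there is none, and put $b_t=t$. Interdicting the edges to customers $0,\dots,t-1$ gives condition 1. For condition 2, Blue heads for each $j\le t$ with probability at least $2^{j-t-1}$. One of these $t+1$ edges is intact, so Blue earns at least $\pi8^{-t}/2$. Apply Lemma 1. ∎

### 5.3 Separating Budgets by Risk

We now obtain the geometric spacing from survival probabilities alone.

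**Proposition 5.** *Let $h,\ell\ge1$ be integers, let $n\ge4$ be even, and put $X=hn\ell$. Suppose*
$$X\ge256,\qquad n\le T/8,\qquad h\le q\lfloor T/8\rfloor,\qquad 3h-2\le k,\qquad 9X2^\ell\le B.$$
*Then some game in $\mathcal G(T,k,q,1)$ has $\rho_B\ge X/150$.*

The game has $2h-1$ trucks, which use the road edges, and at most $h-1$ trains, which use the rail edges. Edges are roads unless stated otherwise. All weights, volumes, capacities, prices and caps are 1.

Each truck crosses its own risky corridor. Audit routes force Red to spread its budget over these corridors. Beyond the corridors lie destinations of increasing difficulty, each of which needs $h$ trucks.

**Blocks.** A *block of width $Q$* between two nodes consists of $Q$ internally disjoint directed paths of three edges each. We call these paths *passages* and order them arbitrarily. For each two consecutive passages, the first edge $f$ of the former and the last edge $f'$ of the latter form a *coupling*. Edges in couplings are vulnerable, so a block of width 1 is entirely safe.

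By interdicting one edge from each of the $Q-1$ couplings, Red can leave exactly one passage open, and it may choose which. It takes $f$ in the couplings before that passage and $f'$ in those after it.

**Corridors.** Each truck has its own copy of the following graph.

- The truck starts at an empty warehouse $o$. An edge of time $n$ leads from $o$ to a node $a_0$.
- For $i=1,\dots,n$, *stage $i$* joins $a_{i-1}$ to $a_i$. It consists of a *slow* edge of time 4 and $\ell$ blocks of width $2^\ell$, all in parallel.
- For $i=0,\dots,\ell-1$, there are $n\ell$ parallel blocks of width $2^i$ from $a_n$ to an *exit* $z_i$.

A truck that follows these edges without waiting, and uses passages in $m$ stages, reaches its exit at time $5n+3-m$. Each corridor has fewer than $2n\ell2^\ell$ couplings. The total number $K$ of couplings therefore satisfies $K<4X2^\ell$.

**Audit routes.** Add a warehouse $\sigma$ holding one unit of type 1, a customer $\tau$ demanding that unit, and the edge $(\sigma,\tau)$. Join every exit to $\sigma$ by an edge of time $T-4n-3$.

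For each coupling $(f,f')$, with $o$ the start of its corridor, add:

- new nodes $\alpha$ and $\beta$;
- vulnerable edges $y=(o,\alpha)$ and $y'=(\beta,\sigma)$;
- safe edges $(\alpha,\beta)$, $(\alpha,\operatorname{tail}f')$ and $(\operatorname{head}f,\beta)$.

This creates three *audit routes* per coupling, each of which serves $\tau$ on time.

| Vulnerable edges | Route | Duration |
|---|---|---|
| $y,y'$ | $o,\alpha,\beta,\sigma,\tau$ | $4$ |
| $f,y'$ | from $o$ by safe corridor edges to $f$, then $\beta,\sigma,\tau$ | at most $5n+4\le T$ |
| $y,f'$ | $o,\alpha$, across $f'$, by safe corridor edges to an exit, then $\sigma,\tau$ | at most $T$ |

In the last row, the truck reaches the head of $f'$ at time 3. If this node is not an exit, it continues along slow edges and a block of width 1. It thus reaches an exit by time $3+4(n-1)+3=4n+2$, and $\tau$ by time $T$.

**Destinations.** Put $L=\lfloor X/16\rfloor$. Write $h=h_1+\dots+h_{q'}$ with $q'\le q$ and $1\le h_p\le T/8$. For each $j=0,\dots,L$, add a customer $w_j$ demanding one unit of each of the types $1,\dots,q'$.

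For each $j$ and each type $p\le q'$, add a *supply line*. This is a directed path of $2h_p-1$ edges through new warehouses, ending at $w_j$, with one unit of type $p$ at its first node. Its edges alternate between road and rail, beginning and ending with road. The $h-q'$ trains start at an empty warehouse, which is joined by rail to the tail of every rail edge on the supply lines.

The $h$ road edges on the lines of $w_j$ are its *slots*. One of them is vulnerable and is called *gate $j$*. The *due time* $\theta_s$ of a slot $s$ is $T$ minus the number of edges on its line from $s$ onward, counting $s$. A package must begin crossing $s$ by time $\theta_s$ to arrive on time. Note that $\theta_s\ge3T/4+1\ge6n+1$.

Each slot $s$ has a *difficulty* $e_s\in\{0,\dots,n\ell/2\}$, chosen below. Write $e_s=m\ell+i$ with $0\le i<\ell$, so that $m\le n/2$. Join exit $z_i$ of every corridor to the tail of $s$ by an edge of time $\theta_s-5n-3+m\ge1$. A truck that avoids the nodes $\alpha,\beta$ can meet the due time only by using passages in at least $m$ stages and leaving through $z_i$.

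**Difficulties.** For a vector $e$ of $h$ difficulties, define
$$\Phi(e)=\max\Big\{\prod_s\big(1-(1-2^{-e_s})^{\nu_s}\big):\ \nu_s\in\mathbb Z_{\ge1},\ \sum_s\nu_s=2h-1\Big\}.$$
This is the best probability of filling all slots when each truck sent to slot $s$ arrives independently with probability $2^{-e_s}$.

We have $\Phi(0)=1$. Raising one coordinate by 1 multiplies $\Phi$ by a factor in $[1/2,1]$, because $z\mapsto1-(1-z)^\nu$ is increasing and concave on $[0,1]$ and vanishes at 0. When every coordinate equals $n\ell/2$, the union bound and the AM–GM inequality give $\Phi\le2^{h-X/2}$.

Let $\pi=1/(12X2^\ell)$. We have $h+\ell\le h\ell+1\le X/4+1$, and $1+\log(12X)\le X/16$ for $X\ge256$. Therefore
$$h+\ell+\log(12X)+3L\le X/2,$$
which says that $2^{h-X/2}\le\pi8^{-L}$. Raising coordinates one step at a time, we find for each $j\le L$ a vector $e^j$ with
$$\tfrac12\pi8^{-j}\le\Phi(e^j)\le\pi8^{-j}.\tag{2}$$
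The slots of $w_j$ receive the difficulties $e^j$. This completes the construction.

**Budgets and labels.** Put $b_t=2K+t$ for $t=0,\dots,L$. These budgets are at most $8X2^\ell+X/16\le B$.

No road leaves the head of a slot, apart from its loop, so a truck's route contains at most one slot. There are only $2h-1$ trucks. Hence a plan can include all $h$ slots of at most one customer $w_j$. Label the plan by this $j$, or arbitrarily if there is none.

An attack *passes the audit* if it meets every audit route.

**Lemma 2.** *Condition 1 of Lemma 1 holds.*

*Proof.* Independently in each block, Red picks a uniform passage and leaves only that one open, interdicting one edge per coupling. In a coupling where it takes $f$, it also takes $y$. Where it takes $f'$, it also takes $y'$. Finally, it interdicts gates $0,\dots,t-1$. The attack costs $2K+t$ and passes the audit.

A truck that reaches a node $\alpha$ has crossed an intact $y$. Then $y'$ and $f'$ are both interdicted, so it never reaches an exit or $\sigma$. A truck that reaches $\beta$ from the head of $f$ has crossed an intact $f$. Then $y'$ is interdicted, with the same consequence. Every other truck reaches an exit no earlier than time $4n+3$, and so cannot reach $\tau$ by time $T$.

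A plan with label $j$ can therefore earn only at $w_j$, and it earns at most 1. A positive payoff requires gate $j$ to be intact, so $j\ge t$. It also requires a truck to reach each slot of $w_j$ by its due time.

Consider a slot of difficulty $m\ell+i$. A route that can serve it uses at least $m$ distinct blocks of width $2^\ell$ and one further block of width $2^i$. It survives with probability at most $2^{-(m\ell+i)}$. Different trucks use different corridors, so they survive independently. The expected payoff is thus at most $\Phi(e^j)\le\pi8^{-j}$. ∎

For Blue's guarantee we must also handle attacks that spend their spare budget inside the corridors. Call a block *closed* if each of its passages contains an interdicted edge.

**Lemma 3.** *For each $j$, Blue has a mixed strategy $x^j$ that earns at least $4^{-d}\Phi(e^j)$ against every attack that consists of vulnerable edges, leaves gate $j$ intact, and closes exactly $d\le X/16$ blocks.*

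*Proof.* Take numbers $\nu_s$ attaining $\Phi(e^j)$, and create $\nu_s$ *seats* for slot $s$ of $w_j$. Assign the trucks to the seats by a uniformly random bijection. For a slot of difficulty $m\ell+i$, each of its seats makes the following independent choices in its truck's corridor:

1. a uniform set of $m$ stages;
2. a uniform block in each of these stages, and a uniform block among those ending at $z_i$;
3. a uniform passage in each chosen block.

The truck takes slow edges in the other stages. If it survives, it reaches its slot exactly at the due time and crosses it. One train is assigned to each rail edge on the lines of $w_j$ and departs one step after the due time of the preceding slot. If gate $j$ is intact and each slot receives a truck, Blue earns 1.

Fix an attack as in the statement. Designate one passage in each block, choosing an intact passage unless the block is closed. Call a seat *lucky* if all its chosen passages are designated.

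Given the bijection and the choices in steps 1 and 2, the seats are lucky independently, with probability $2^{-e^j_s}$ for a seat of slot $s$. These probabilities do not depend on the conditioning. The set of lucky seats is therefore independent of the bijection and of steps 1 and 2. With probability $\Phi(e^j)$ it contains a seat of every slot.

Condition on such a set, and select one lucky seat per slot by a fixed rule. It remains to show that these $h$ seats avoid all closed blocks with probability at least $4^{-d}$.

We use the following estimate twice. If $N-a-b+1\ge N/4$, a uniform $a$-subset of an $N$-set avoids $b$ given elements with probability
$$\prod_{i=0}^{b-1}\frac{N-a-i}{N-i}\ge4^{-b}.\tag{3}$$

Call a corridor *bad* if more than $n\ell/8$ of its blocks are closed. Since $d\le hn\ell/16$, the number $b$ of bad corridors is at most $h/2$. The selected seats occupy a uniform $h$-subset of the $2h-1$ corridors. By (3), they avoid the bad corridors with probability at least $4^{-b}$.

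Now consider a selected seat in a corridor that is not bad and has $d'$ closed blocks. Call a stage *bad* if more than half of its blocks are closed.

- There are $b'\le n/4$ bad stages. Since $m\le n/2$, (3) shows that the seat avoids them with probability at least $4^{-b'}$.
- In any other chosen stage, it avoids the closed blocks with probability at least $1/2$, and with probability 1 if there are none.
- The same holds for its final block, because at most $n\ell/8$ of the $n\ell$ candidates are closed.

Each factor $1/4$ or $1/2$ can be charged to a different closed block of this corridor. The seat therefore avoids all closed blocks with probability at least $4^{-d'}$.

Given the bijection, the seats choose independently. Every bad corridor contains a closed block, so multiplying the bounds gives at least $4^{-d}$. ∎

*Proof of Proposition 5.* By Lemma 2, only condition 2 of Lemma 1 remains. At budget $b_t$, Blue plays as follows. With probability $1/2$, it sends the appropriate truck along a uniformly chosen audit route. With probability $2^{j-t-2}$, it plays $x^j$, for $j=0,\dots,t$. The remaining probability is assigned arbitrarily. Fix an attack of cost at most $2K+t$.

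- Suppose the attack fails the audit. One of the $3K$ audit routes is intact, so Blue earns at least $1/(6K)\ge\pi/2$.
- Suppose it passes the audit and closes $d$ blocks. For every coupling it meets $\{y,y'\}$, $\{f,y'\}$ and $\{y,f'\}$. It thus takes at least two of these four edges, and at least three if it takes both $f$ and $f'$. A closed block of width $Q$ has at least $Q$ interdicted edges in its $Q-1$ couplings, so one of those couplings costs at least three. The attack therefore spends at least $2K+d$ outside the gates.

  It follows that $d\le t\le X/16$ and that at most $t-d$ gates are interdicted. Some gate $j\le t-d$ is intact. By Lemma 3 and (2), Blue earns at least
  $$2^{j-t-2}\cdot4^{-d}\cdot\tfrac12\pi8^{-j}\ \ge\ 2^{j-t-2}\cdot4^{j-t}\cdot\tfrac12\pi8^{-j}\ =\ \tfrac18\pi8^{-t}.$$

Lemma 1 applies with $\gamma=1/8$ and gives $\rho_B\ge7(L+1)/64\ge X/150$. ∎

### 5.4 Matching the Bounds

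*Proof of Theorem 1.* We begin with the upper bound. If $B\le r$, then $r\log(1+B/r)\ge B$. Both minima in the theorem then equal $B$, and Proposition 1 suffices.

If $B>r$, then $r\log(1+B/r)\ge r\ge\log T$. The upper bound follows from Propositions 1 and 2 and the estimate $\binom{r+B}{r}\le(e(1+B/r))^r$. If also $k\le2^{qT^2}$, then $\log k\le r$, so the two minima agree within a factor of 2.

For the lower bound, Proposition 4 supplies the term $\log(\kappa q)$. It remains to prove $\rho^*_B=\Omega(\min\{B,r\log(1+B/r)\})$. Put
$$h_0=\min\{\lceil k/3\rceil,\ q\lfloor T/8\rfloor\},\qquad n_0=2\lfloor T/16\rfloor.$$
Then $4\le n_0\le T/8$, $3h_0-2\le k$ and $r/256\le h_0n_0\le r$. Since $\rho_B\ge1$ always holds, we may assume $B\ge72$.

- If $B\ge18h_0n_0$, take $h=h_0$, $n=n_0$, and the largest $\ell$ with $9h_0n_0\ell2^\ell\le B$. Then $\ell\ge1$ and $B/r<9(\ell+1)2^{\ell+1}$. Hence $X=hn\ell=\Omega(r\log(1+B/r))$.
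- If $B<18h_0n_0$, take $\ell=1$. Move from $(h,n)=(1,4)$ to $(h_0,n_0)$, raising $h$ by 1 or $n$ by 2 in each step. A step at most doubles $hn$. The last pair with $18hn\le B$ therefore has $X>B/36$.

In either case $\rho^*_B\ge X/256$. This follows from Proposition 5 if $X\ge256$, and from $\rho_B\ge1$ otherwise. ∎

**Corollary 1.** *For $T\ge32$, one connector, one package type and $\kappa=1$, the worst-case price of robustness is $\Theta(T\log(1+B/T))$. With up to $T$ connectors, and the other parameters unchanged, it is $\Theta(T^2\log(1+B/T^2))$.*

*Proof.* Apply Theorem 1 with $r=T$ and $r=T^2$, and use $r\log(1+B/r)=O(B)$. ∎

**Remark.** If parallel edges are allowed, Theorem 1 also holds with all interdiction costs equal to 1. Replace each safe edge by $N$ parallel vulnerable copies. A strategy in the new game projects to one in the old game with no smaller guarantee. Conversely, an old strategy that picks copies uniformly meets an interdicted copy with probability at most $kTB/N$. The lower bounds are thus preserved as $N\to\infty$.

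## 6 Conclusion

We determined the worst-case price of not knowing Red's budget, up to an absolute constant, for CL games with integer data, $T\ge32$ and $k\le2^{qT^2}$. With unit prices, sizes, capacities and demands, the price grows linearly in $B$ until the budget reaches about $T\min\{k,qT\}$. For large budgets it grows logarithmically. Planning for the strongest possible adversary can be arbitrarily worse than planning for the true one, even with a single truck.

Our hard instances have values that fall exponentially across budgets. Proposition 1 shows that a large price requires this, so the sequence $v_0,\dots,v_B$ gives a planner a direct way to certify that hedging is cheap. Whether the term $\log k$ is needed for fleets larger than $2^{qT^2}$ remains open.
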